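# How Many Arms Does Multi-Period Risk-Averse Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a risk-averse decision-maker who divides $\tau$ pulls among $n$ independent bandit arms and is judged on the total reward. Mixing arms is known to reduce the multi-period value-at-risk. We determine how much mixing is needed. Any allocation can be replaced by one that uses only $k$ arms, at the price of multiplying the risk level $\lambda$ by $1+O(\log(1/\lambda)/k)$, provided that $k\ge\log^4(1+1/\lambda)$. This holds for arbitrary reward distributions, uniformly in $n$ and $\tau$, and we prove a matching lower bound. The underlying result is a Carathéodory theorem for convolutions: every sum of independent real random variables is, up to a favorable shift, within Kolmogorov distance $O(1/k)$ of an equally long sum that repeats only $k$ of its distributions. For the average value-at-risk at all levels simultaneously, the optimal rate is $1/k^2$.

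## 1 Introduction

A bandit player who maximizes expected reward needs only one arm, whatever the horizon. This fact is why learning reduces to identifying a best arm. It fails for a player who cares about the risk of the total reward. [Yu and Nikolova, 2013] give three arms for which the three-period value-at-risk (V@R) is minimized by pulling each arm once. Their algorithm therefore solves an integer program over all ways of dividing the pulls among the arms.

This raises the question of what replaces the best arm under multi-period risk. No fixed number of arms is exactly optimal, as the next example shows.

**Example 1.1 (Every additional arm helps).** Let $a_1,\dots,a_\tau$ be linearly independent over the rationals. Arm $i$ pays $a_i$ or $-a_i$ with probability $1/(2\tau)$ each, and otherwise pays nothing. For any $\tau$ pulls, the total reward $S$ is symmetric, so $\mathbb P(S\le0)=\frac12+\frac12\mathbb P(S=0)$. If the pulls use distinct arms, nonzero rewards never cancel. If they use $k\le\tau/2$ arms, then with probability $\Omega(1/k)$ there are exactly two nonzero rewards and they cancel. A restriction to $k$ arms thus raises the probability of making no profit by $\Omega(1/k)$.

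One might expect much worse examples. Rewards may have atoms, heavy tails and widely different scales. Their sum need not be close to a normal or compound Poisson law, and an arbitrarily small rounding of the rewards can change a threshold probability from zero to one. Subsampling the pulls also fails, since one pull may carry most of the reward.

Our main result is that Example 1.1 is the worst case up to a constant factor. A single allocation with $k$ arms does as well as any given allocation, up to $O(1/k)$, at every threshold. We also find the sharp dependence on the risk level. At a small level $\lambda$, and for $k$ at least polylogarithmic in $1/\lambda$, the worst-case loss in probability is $\Theta(\lambda\log(1/\lambda)/k)$.

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 states the bounds for three risk measures. Section 5 derives an arm-selection algorithm, and Section 6 lists open problems. The proofs are in the appendix.

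## 2 Problem formulation

Arm $i\in\{1,\dots,n\}$ generates real rewards $X^i_1,X^i_2,\dots$ with a common, arbitrary law. All rewards are independent. An *allocation* is a vector $m$ of nonnegative integers with $m_1+\dots+m_n=\tau$, chosen before any of its rewards is seen. Its total reward is
$$S_m=\sum_{i=1}^n\sum_{t=1}^{m_i}X^i_t .$$
The allocation *uses* arm $i$ if $m_i>0$. It is *$k$-sparse* if it uses at most $k$ arms, where $k$ is a positive integer.

For a random variable $X$, let $q_X(\lambda)=\inf\{x:\mathbb P(X\le x)>\lambda\}$, with $\inf\emptyset=+\infty$. The value-at-risk and the average value-at-risk are
$$\mathrm{V@R}_\lambda(X)=-q_X(\lambda),\qquad \mathrm{AV@R}_\lambda(X)=\frac1\lambda\int_0^\lambda \mathrm{V@R}_u(X)\,du .$$

Quantiles of arbitrary laws are discontinuous, so we measure V@R errors in the level, as in [Szörényi *et al.*, 2015]. For $\lambda\in(0,1/2]$ and $\varepsilon\in(0,1)$, let $k^*(\lambda,\varepsilon)$ be the least $k$ such that
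$$\min_{m'\ k\text{-sparse}}\mathrm{V@R}_{(1+\varepsilon)\lambda}(S_{m'})\le\min_m \mathrm{V@R}_\lambda(S_m)$$
for every $n$, every $\tau$ and all reward laws. It is not evident that $k^*$ is finite.

We identify a law $F$ with its distribution function, and write $F(I)$ for the mass of an interval $I$. For $\lambda\in(0,1]$, put
$$L=\log(1+1/\lambda),\qquad d_\lambda(F,G)=\sup_x\left|\log\frac{F(x)+\lambda}{G(x)+\lambda}\right| .$$
The metric $d_\lambda$ measures relative error in lower-tail probabilities down to the level $\lambda$. The Kolmogorov distance $\sup_x|F(x)-G(x)|$ is at most $2d_1(F,G)$.

*Remark 1 (Notation).* Distances between random variables refer to their laws. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 3 Related work

The multi-period problem is due to [Yu and Nikolova, 2013]. They show that mixing can help and give a PAC algorithm for finitely supported rewards, but do not bound the number of arms needed. Much subsequent work identifies a single arm of least risk [Szörényi *et al.*, 2015; Agrawal *et al.*, 2021]. [Cassel *et al.*, 2018] apply risk criteria to the empirical distribution of per-period rewards. That leads to mixtures of the arms' laws, whereas the total reward leads to convolutions. [Chen *et al.*, 2024] characterize when one arm is asymptotically optimal for a fixed set of gambles as the horizon grows. Our bounds hold at every horizon, and the arms may depend on it.

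The closest structural results concern restricted summands. [Diakonikolas *et al.*, 2016] show that a sum of Bernoulli variables is $\varepsilon$-close in total variation to one with $O(\log(1/\varepsilon))$ distinct parameters. These parameters need not occur in the original sum. [Roos, 2010] approximates a convolution of similar factors by a power of their average. For identical summands, the error of the best infinitely divisible approximation is known [Arak and Zaitsev, 1988]. We allow arbitrary, unrelated summands and must reuse the given laws. We know of no earlier bound in this setting that is independent of both $n$ and $\tau$.

In stochastic combinatorial optimization, [Li and Yuan, 2013] handle general distributions by relaxing the reward threshold. [De, 2018] keeps the threshold exact for rewards that are Bernoulli, have a small common support, or have bounded kurtosis. Our results keep the threshold exact without distributional assumptions.

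The proofs borrow several ideas. Exchanging two subsets with equal sums is the argument of [Eisenbrand and Shmonin, 2006] for integer cones. Finding two distant words in one pigeonhole is the partial coloring method [Beck, 1981; Spencer, 1985]. Sampling one factor of a convolution is a form of Maurey's empirical method [Pisier, 1981], used also by [Croot and Sisask, 2010]. Lemma A.3 is a quantitative relative of the shift-compactness of convolution factors [Parthasarathy, 1967]. The main new step is the sharp count of such factors in Lemma A.4, together with its use in Proposition A.5.

## 4 Multi-period risk with few arms

### 4.1 Value-at-risk

We begin with a statement about the whole distribution of the total reward.

**Theorem 4.1 (Carathéodory theorem for convolutions).** *Let $\lambda\in(0,1]$ and $k\ge L^4$. For every allocation $m$, there are a $k$-sparse allocation $m'$, using only arms that $m$ uses, and a number $s\ge0$ such that*
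$$d_\lambda(S_{m'},\,S_m+s)\le CL/k .$$
*In particular, for every $k\ge1$, one can choose $m'$ and $s\ge0$ so that*
$$\sup_x\big|\mathbb P(S_{m'}\le x)-\mathbb P(S_m+s\le x)\big|\le C/k .$$

The shift is in the player's favor. Hence the second statement gives one sparse allocation with $\mathbb E\,u(S_{m'})\ge\mathbb E\,u(S_m)-C/k$ for all nondecreasing utilities $u:\mathbb R\to[0,1]$. The first statement controls the V@R.

**Corollary 4.2 (V@R upper bound).** *Let $\lambda\in(0,1)$ and $k\ge L^4$. For every allocation $m$, there is a $k$-sparse allocation $m'$ such that*
$$\mathrm{V@R}_{(1+CL/k)\beta}(S_{m'})\le \mathrm{V@R}_\beta(S_m)\qquad\text{for all }\beta\in[\lambda,1).$$

The order $L/k$ cannot be improved, even if only one level matters.

**Theorem 4.3 (V@R lower bound).** *For every $\lambda\in(0,1/2]$ and $k\ge1$, there is an instance with $\tau=6k$, in which each arm takes at most four values, such that*
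$$\min_{m'\ k\text{-sparse}}\mathrm{V@R}_{(1+cL/k)\lambda}(S_{m'})>\min_m\mathrm{V@R}_\lambda(S_m).$$

Together, these results give
$$\frac{cL}{\varepsilon}\le k^*(\lambda,\varepsilon)\le C\Big(\frac L\varepsilon+L^4\Big).\tag{1}$$
Thus $k^*(\lambda,\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\lambda))$ whenever $\varepsilon\le L^{-3}$.

*Remark 2 (Errors in value).* Scaling the rewards in Theorem 4.3 makes the gap between its two sides arbitrarily large. A distribution-free guarantee with an additive error in the value of the V@R is therefore impossible.

### 4.2 Average value-at-risk

Averaging over levels leads to a faster rate. The error is now measured in units of the standard deviation of the total reward.

**Theorem 4.4 (AV@R bounds).** *(a) Let $k$ exceed a suitable absolute constant. For every allocation $m$ with $\sigma^2=\mathrm{Var}(S_m)<\infty$, there is a $k$-sparse allocation $m'$ such that*
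$$\sup_{0<\beta\le1}\ \beta\,\big[\mathrm{AV@R}_\beta(S_{m'})-\mathrm{AV@R}_\beta(S_m)\big]\le\frac{C\sigma}{k^2}.\tag{2}$$
*(b) For every $k$, there are an instance and an allocation $m$ with $0<\sigma<\infty$ for which the left side of (2) is at least $c\sigma/k^2$ for every $k$-sparse $m'$.*

### 4.3 Mean-variance risk

For arms with finite variances, the risk $-\mathbb E S_m+\lambda\mathrm{Var}(S_m)$ is linear in $m$. One arm is then exactly optimal, which is the observation behind Corollary 5.1 of [Yu and Nikolova, 2013]. The three risk measures therefore need different amounts of mixing.

## 5 From sparsity to arm selection

Suppose now that the reward laws are unknown. By Corollary 4.2, it is enough to compare the sparse allocations, of which there are at most $(2n\tau)^k$. Figure 1 gives the resulting procedure, where $C_1$ and $C_2$ are sufficiently large absolute constants.

> **Input:** $n$ arms, a horizon $\tau$, a level $\lambda\in(0,1/2]$, and $\varepsilon,\delta\in(0,1)$.
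>
> 1. Set $k=\lceil C_1(L/\varepsilon+L^4)\rceil$ and $B=\lceil C_2\lambda^{-1}\varepsilon^{-2}(k\log(2n\tau)+\log(2/\delta))\rceil$.
> 2. Draw $B$ batches, each containing $\tau$ rewards from every arm.
> 3. For each $k$-sparse $m$ and each batch, form one sample of $S_m$ from the first $m_i$ rewards of each arm $i$.
>
> **Output:** a $k$-sparse $\widehat m$ with the largest empirical quantile at level $(1+2\varepsilon/3)\lambda$.

*Figure 1: Sparse search for the V@R.*

**Theorem 5.1 (Distribution-free PAC bound).** *With probability at least $1-\delta$, the output of Figure 1 satisfies*
$$\mathrm{V@R}_{(1+\varepsilon)\lambda}(S_{\widehat m})\le\min_m\mathrm{V@R}_\lambda(S_m),$$
*where the minimum is over all allocations.*

For fixed $\lambda,\varepsilon,\delta$, the procedure takes $O(\tau\log(2n\tau))$ samples per arm, performs a number of arithmetic operations polynomial in $n$ and $\tau$, and returns a bounded number of arms. We do not claim that its sample size or running time is optimal.

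## 6 Discussion

The amount of mixing needed for multi-period risk depends on the accuracy and the risk level. It does not depend on the horizon, the number of available arms, or their distributions. The worst-case price of using $k$ arms is of order $1/k$ for the V@R at a fixed level, of order $\sigma/k^2$ for the AV@R in the sense of (2), and zero for the mean-variance risk. Our absolute constants are large and have not been optimized.

Three questions remain. First, can the term $L^4$ be removed from (1)? Second, what is the rate for the AV@R at one prescribed level? The level in Theorem 4.4(b) may depend on $m'$, so a faster rate is not excluded. Third, do boundedly many arms suffice for policies that observe each reward before choosing the next arm?

## References

[Agrawal *et al.*, 2021] S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

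[Arak and Zaitsev, 1988] T. V. Arak and A. Yu. Zaitsev. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.*, 174, 1988.

[Beck, 1981] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1:319–325, 1981.

[Bronshtein, 1976] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.

[Cassel *et al.*, 2018] A. Cassel, S. Mannor, and A. Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380, 2018.

[Chen *et al.*, 2024] Z. Chen, L. G. Epstein, and G. Zhang. Approximate optimality and the risk/reward tradeoff given repeated gambles. Manuscript, 2024.

[Croot and Sisask, 2010] E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.*, 20:1367–1396, 2010.

[De, 2018] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018.

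[Diakonikolas *et al.*, 2016] I. Diakonikolas, D. M. Kane, and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. In *COLT*, 2016.

[Eisenbrand and Shmonin, 2006] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 34(5):564–568, 2006.

[Li and Yuan, 2013] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

[Ogryczak and Ruszczyński, 2002] W. Ogryczak and A. Ruszczyński. Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.*, 13(1):60–78, 2002.

[Parthasarathy, 1967] K. R. Parthasarathy. *Probability Measures on Metric Spaces*. Academic Press, 1967.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[Roos, 2010] B. Roos. Closeness of convolutions of probability measures. *Bernoulli*, 16(1):23–50, 2010.

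[Spencer, 1985] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289:679–706, 1985.

[Szörényi *et al.*, 2015] B. Szörényi, R. Busa-Fekete, P. Weng, and E. Hüllermeier. Qualitative multi-armed bandits: A quantile-based approach. In *ICML*, 2015.

[Yu and Nikolova, 2013] J. Y. Yu and E. Nikolova. Sample complexity of risk-averse bandit-arm selection. In *IJCAI*, 2013.

## Appendix A: Proofs of Theorem 4.1 and Corollary 4.2

An allocation with $K$ arms has exponentially many sub-collections of pulls. We find two very different sub-collections whose rewards have almost the same law, after a shift and after adding some other pulls. Replacing one by the other eliminates a constant fraction of the arms at a cost of $O(L/K)$. We then iterate.

The metric $d_\lambda$ is at most $L$. It does not increase when both laws are convolved with the same law, because convolution preserves the inequality $F+\lambda\le e^d(G+\lambda)$. This inequality also passes to weak limits, first at common continuity points and then everywhere by right-continuity.

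Call a law *regular* if its distribution function is continuous and strictly increasing on $\mathbb R$. The convolution of a regular law with any law is regular.

### A.1 Three elementary lemmas

Given $m$, a *pair* consists of two used arms $i,j$, ordered so that $m_i\le m_j$. Its *block 0* consists of all $m_i$ pulls of arm $i$. Its *block 1* consists of the first $m_i$ pulls of arm $j$.

Let $D$ be a set of disjoint pairs. A word $\omega\in\{0,1\}^D$ selects one block from each pair, and $Y_\omega$ denotes the total reward of those blocks. The *exchange* $\omega\to\omega'$ removes the blocks selected by $\omega$ and adds independent copies of those selected by $\omega'$. The result is an allocation, since the two blocks of a pair have equal size.

**Lemma A.1 (Exchange).** *Let $P$ be sufficiently large and $|D|\le P$. Every $\Omega\subseteq\{0,1\}^D$ with $|\Omega|\ge2^{P/8}$ contains words $\omega,\omega'$ such that each of the exchanges $\omega\to\omega'$ and $\omega'\to\omega$ eliminates at least $P/200$ arms.*

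*Proof.* At least $2^{P/8}/(P+1)$ words of $\Omega$ have the same number of ones. A Hamming ball of radius $P/100$ has at most $2^{0.081P}$ elements. So two of these words differ in at least $P/100$ places. In either direction, half of the differences change a 0 to a 1, and each such change eliminates an arm. ∎

For a regular law $F$, the function $\phi_F=\log(1+F/\lambda)$ increases continuously from $0$ to $L$. The *$t$-cuts* of $F$ are the $t-1$ points at which $\phi_F$ equals $L/t,2L/t,\dots,(t-1)L/t$. They divide $\mathbb R$ into $t$ intervals, open on the left, called the *$t$-cells*. The mass of the $\ell$-th cell is
$$\lambda e^{(\ell-1)L/t}\big(e^{L/t}-1\big)\ge\lambda L/t,\tag{3}$$
whatever $F$ is. A *$t$-transversal* is a set consisting of one point from each $t$-cell.

**Lemma A.2 (Transversals).** *If two regular laws have a common $t$-transversal, their $d_\lambda$-distance is at most $2L/t$.*

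*Proof.* If exactly $j$ points of the transversal are at most $x$, then $\phi(x)\in[(j-1)L/t,(j+1)L/t]$ for both laws. ∎

Fix $\eta\in(0,1/5)$. A finite set $\Gamma$ is a *grid* for $F$ if every interval disjoint from $\Gamma$ has $F$-mass at most $5\eta$.

**Lemma A.3 (Common grid).** *Let $V$ be regular and $x_0\in\mathbb R$. There is a set $\Gamma$ of at most $3\eta^{-3}$ points that is a grid for every law $F$ with the following property. For some law $F'$ and some $h>0$, we have $F*F'=V$, every interval of length $h$ has $F$-mass at most $\eta$, and $F'([x_0-2h,x_0+2h])\ge\eta^2/3$.*

*Proof.* Choose $\Gamma$ so that $\Gamma+x_0$ cuts $\mathbb R$ into pieces of $V$-mass at most $\eta^3/3$. Let $I$ be an interval disjoint from $\Gamma$. Let $I'$ consist of the points of $I$ at distance more than $2h$ from its finite endpoints. Then $F(I)\le F(I')+4\eta$, and
$$F(I')\,\eta^2/3\le V(I+x_0)\le\eta^3/3 .$$
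Hence $F(I)\le5\eta$. ∎

### A.2 Counting convolution factors

Let $N$ be an integer with $L\le N^{0.3}$, and set
$$t=\lceil N^{2/3}\rceil,\qquad \Delta=L/N,\qquad\theta=L/t,\qquad\eta=\lambda\Delta/100 .$$
Thus $\Delta$ is a fine accuracy and $\theta$ is a coarse one. Since $\log(1/\eta)\le C(L+\log N)$, the following hold once $N$ exceeds an absolute constant:
$$\Delta\le\theta\le\tfrac1{10},\qquad(3\eta^{-3})^t\le e^N,\qquad\exp\Big(-\frac{\Delta}{1024\,\theta^2}\Big)<\frac1N .\tag{4}$$
The last inequality uses $\Delta/\theta^2=t^2/(LN)\ge N^{1/30}$.

Counting $N$-transversals in a common grid would give $\exp(O(N(L+\log N)))$ classes of laws. The next lemma removes the factor $L+\log N$ when the complementary factor is known to the coarse accuracy.

**Lemma A.4 (Refinement).** *Assume (4). Fix regular laws $V,R$ and a set $\Gamma$ of at most $3\eta^{-3}$ points. Let $\mathcal H$ be the set of regular laws $H$ for which $\Gamma$ is a grid and for which*
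$$H*Z=V\quad\text{for some law $Z$ with }d_\lambda(Z,R)\le2\theta .$$
*Then $\{H*R:H\in\mathcal H\}$ can be divided into at most $e^{17N}$ classes of $d_\lambda$-diameter at most $2\Delta$.*

*Proof.* Fix $H\in\mathcal H$ and a corresponding $Z$, and put $G=H*R$.

*Step 1: rounding and sampling.* Let $r(y)$ be the point of $\Gamma$ nearest to $y$, with ties broken to the left. Let $\widehat H$ be the image of $H$ under the nondecreasing map $r$. The sets $\{y:r(y)\le x\}$ and $\{y:y\le x\}$ differ by an interval disjoint from $\Gamma$. Hence
$$\sup_x|\widehat H(x)-H(x)|\le5\eta,\tag{5}$$
and so $d_\lambda(\widehat H,H)\le5\eta/\lambda\le\theta$.

Independently for $\ell=1,\dots,t$, draw $y'_\ell$ from $H$ conditioned on its $\ell$-th $t$-cell, and put $y_\ell=r(y'_\ell)$. With $w_\ell$ the cell mass in (3), define
$$\widetilde H=\sum_{\ell=1}^t w_\ell\,\delta_{y_\ell},\qquad\nu=\widetilde H*R ,$$
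where $\delta_y$ is the unit mass at $y$. The expectation of $\widetilde H$ is $\widehat H$.

The law $\sum_\ell w_\ell\delta_{y'_\ell}$ agrees with $H$ on the mass of each $t$-cell of $H$, so their distance is at most $\theta$. Applying the monotone map $r$ to both gives $d_\lambda(\widetilde H,\widehat H)\le\theta$. Therefore $d_\lambda(\nu,G)\le2\theta$ for every outcome. Also $d_\lambda(V,G)\le d_\lambda(Z,R)\le2\theta$. Consequently, pointwise,
$$\nu+\lambda\le2(G+\lambda),\qquad V+\lambda\le2(G+\lambda).\tag{6}$$

*Step 2: every fine cell receives mass from $V$ or $\nu$.* Let $I$ be an $N$-cell of $G$ with endpoints $a<b$, possibly infinite. Put $M=G(b)+\lambda$. Then $G(I)=(1-e^{-\Delta})M\ge0.9\,\Delta M$ and $\eta\le\Delta M/100$. We claim that
$$\max\{V(I),\nu(I)\}\ge\Delta M/5\tag{7}$$
with probability greater than $1-1/N$.

Suppose that $V(I)<\Delta M/5$, and define
$$g(y)=\big(R(I-y)-Z(I-y)\big)_+ .$$
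Then $\nu(I)\ge\sum_\ell w_\ell\,g(y_\ell)$, a sum of independent nonnegative terms. By (5), its mean is
$$\int g\,d\widehat H\ge(\widehat H*R)(I)-(\widehat H*Z)(I)\ge G(I)-V(I)-20\eta\ge\Delta M/2 .$$

We next bound the individual terms. From $d_\lambda(Z,R)\le2\theta$ we get $|R-Z|\le4\theta(R+\lambda)$ pointwise, so
$$g(y)\le8\theta\big(R(b-y)+\lambda\big).$$
By (3) and the monotonicity of $r$,
$$w_\ell\le2\theta\big(H(y'_\ell)+\lambda\big)\le2\theta\big(\widehat H(y_\ell)+\lambda\big).$$
For every $y$, we also have $\widehat H(y)R(b-y)\le(\widehat H*R)(b)\le G(b)+5\eta$. Combining these inequalities gives
$$w_\ell\,g(y_\ell)\le16\theta^2\big(G(b)+5\eta+3\lambda\big)\le64\theta^2M .$$

By the Chernoff bound, a sum of independent variables in $[0,A]$ with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8A)}$. So (7) fails with probability at most $\exp(-\Delta/(1024\theta^2))<1/N$, as claimed. Fix an outcome for which (7) holds for all $N$ cells.

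*Step 3: counting.* For a cell $I$ as above, let $F\in\{V,\nu\}$ attain the maximum in (7). By (6),
$$\phi_F(b)-\phi_F(a)\ge\frac{F(I)}{F(b)+\lambda}\ge\frac\Delta{10}>\frac L{11N}.$$
Thus $I$ contains an $11N$-cut of $F$. It follows that $G$ has an $N$-transversal among the $11N$-cuts of $V$ and $\nu$.

These cuts form a set of at most $22N$ points. The set is determined by $(y_1,\dots,y_t)\in\Gamma^t$, because $V$, $R$ and the weights $w_\ell$ do not depend on $H$. As $H$ varies, at most $|\Gamma|^t\,2^{22N}\le e^{17N}$ transversals therefore occur. Lemma A.2 completes the proof. ∎

### A.3 Eliminating a constant fraction of the arms

**Proposition A.5.** *There is an absolute constant $K_0$ with the following property. Suppose that all arms have regular laws and that $m$ uses $K\ge\max\{K_0,L^4\}$ arms. Then there are an allocation $m'$, using at most $(1-1/1300)K$ of these arms and no others, and a number $s\ge0$ such that $d_\lambda(S_{m'},S_m+s)\le CL/K$.*

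*Proof.* Put $P=\lfloor K/6\rfloor$ and $N=\lfloor P/2000\rfloor$. If $K_0$ is large, then $L\le K^{1/4}\le N^{0.3}$ and (4) holds. Form $3P$ disjoint pairs and divide them into three groups of $P$ pairs.

*Step 1: ordering the groups.* For a random variable $W$ with a regular law, let $h(W)>0$ be the least length of an interval of probability at least $\eta$. The minimum is attained by tightness and continuity. By continuity, every interval of length $h(W)$ has probability at most $\eta$. This upper bound persists when an independent variable is added to $W$.

Let $W_0,W_1,W_2$ be the total rewards of all blocks in the three groups, numbered so that
$$h(W_0)\le h_1:=h(W_1)\le h_2:=h(W_2).$$
For $j=0,1$, choose an interval $J_j=[x_j,x_j+h_1]$ with $\mathbb P(W_j\in J_j)\ge\eta$. We will modify only group 0.

*Step 2: centering.* A word $\alpha\in\{0,1,\star\}^P$ selects block 0, block 1, or neither block from each pair of group 0. Let $X_\alpha$ be the total reward of the selected blocks. It is independent of $W_0-X_\alpha$. We claim that some number $s_\alpha$ satisfies
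$$\mathbb P(|W_0-X_\alpha-s_\alpha|\le h_1)\ge\eta/3,\qquad\mathbb P(|X_\alpha+s_\alpha-x_0|\le h_1)\ge\eta/3.\tag{8}$$

Call a value $y$ of $W_0-X_\alpha$ bad if $\mathbb P(y+X_\alpha\in J_0)<\eta/3$. Call a value $z$ of $X_\alpha$ bad if $\mathbb P(W_0-X_\alpha+z\in J_0)<\eta/3$. The probability that $W_0\in J_0$ and one of the two values is bad is at most $2\eta/3<\eta$. So there are values $y,z$, neither of them bad, with $y+z\in J_0$. Then $s_\alpha=y$ satisfies (8).

*Step 3: a coarse pigeonhole.* Let $Z_\alpha$ be the law of $X_\alpha+s_\alpha+W_1$. Its convolution with the law of $W_0-X_\alpha-s_\alpha$ is the law of $W_0+W_1$. By the first inequality in (8), Lemma A.3 applies with center $0$ and $h=h_1$. It gives a common grid for all the $Z_\alpha$.

Every $t$-cell has mass at least $\lambda\theta>5\eta$, so every $Z_\alpha$ has a $t$-transversal in this grid. By (4) and Lemma A.2, these laws fall into at most $e^N$ classes of diameter at most $2\theta$.

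For large $P$, at least half of all words have at least $P/4$ stars. Hence there is a set $\mathcal A$ of at least $\frac12 3^Pe^{-N}$ such words whose laws lie in one class. Fix $\alpha^*\in\mathcal A$, let $U$ be its set of starred positions, and put $R=Z_{\alpha^*}$.

Sort the words of $\mathcal A$ by their letters outside $U$ and by the positions of their stars inside $U$. There are $3^{P-|U|}2^{|U|}$ possibilities. We obtain sets $D\subseteq U$ and $\mathcal B\subseteq\mathcal A$ with
$$|\mathcal B|\ge\tfrac12(3/2)^{P/4}e^{-N},$$
such that the words of $\mathcal B$ agree outside $D$ and have no star in $D$.

*Step 4: a fine pigeonhole.* For $\alpha\in\mathcal B$, let $\omega(\alpha)\in\{0,1\}^D$ select the block that $\alpha$ does not select in each pair of $D$. This map is injective. Let $H_\alpha$ be the law of $Y_{\omega(\alpha)}-s_\alpha+W_2$.

The sum $Y_{\omega(\alpha)}+X_\alpha$ comprises the same blocks for every $\alpha\in\mathcal B$. Therefore $V=H_\alpha*Z_\alpha$ does not depend on $\alpha\in\mathcal B$. By the second inequality in (8) and the choice of $J_1$, the law $Z_\alpha$ has mass at least $\eta^2/3$ within distance $2h_1\le2h_2$ of $x_0+x_1$. Lemma A.3, with this center and $h=h_2$, gives a common grid for the $H_\alpha$.

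Since $d_\lambda(Z_\alpha,R)\le2\theta$, Lemma A.4 applies. It yields a subset of $\mathcal B$ of size at least
$$\tfrac12(3/2)^{P/4}e^{-18N}\ge2^{P/8}$$
on which the laws $H_\alpha*R$ are pairwise within distance $2\Delta$.

*Step 5: the exchange.* By Lemma A.1, this subset contains $\alpha,\alpha'$ such that exchanging $\omega(\alpha)$ and $\omega(\alpha')$ in either direction eliminates at least $P/200\ge K/1300$ arms. Name them so that $s=s_{\alpha'}-s_\alpha\ge0$. Let $m'$ result from the exchange $\omega(\alpha)\to\omega(\alpha')$.

Because $D\subseteq U$, the variables $Y_{\omega(\alpha)}$, $W_2$, $X_{\alpha^*}$ and $W_1$ involve disjoint sets of pulls. Let $E$ be the law of the total reward of all other pulls of $m$, minus $s_{\alpha^*}$. Then $S_m-s_\alpha$ has law $H_\alpha*R*E$, and $S_{m'}-s_{\alpha'}$ has law $H_{\alpha'}*R*E$. Hence
$$d_\lambda(S_{m'},S_m+s)\le d_\lambda(H_{\alpha'}*R,\,H_\alpha*R)\le2\Delta\le CL/K .\qquad∎$$

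### A.4 Conclusion

*Proof of Theorem 4.1.* If $k<K_0$, the claim follows from $d_\lambda\le L$. Let $k\ge K_0$, and suppose first that all arms have regular laws. Apply Proposition A.5 as long as more than $k$ arms are used. The successive numbers of arms decrease geometrically, so their reciprocals sum to at most $1300/k$. The shifts add up to some $s\ge0$, and the triangle inequality gives the bound.

For general laws, add independent $\mathcal N(0,1/j)$ noise to each reward. This makes the laws regular and gives allocations $m'_j$ and shifts $s_j\ge0$. There are finitely many allocations. Along a subsequence, $m'_j=m'$ is therefore constant and $s_j\to s\in[0,\infty]$. If $s$ is finite, the bound passes to the weak limit. If $s=\infty$, the distances tend to $L$. In that case $CL/k\ge L$, and the claim holds with shift zero.

The Kolmogorov bound is the case $\lambda=1$, for which $L^4<1$. ∎

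*Proof of Corollary 4.2.* Take $m'$ from Theorem 4.1 and put $d=CL/k$. Since $k\ge\max\{1,L^4\}\ge L$, we have $d\le C$. If $\mathbb P(S_m\le x)\le\beta$ and $\beta\ge\lambda$, then, as $s\ge0$,
$$\mathbb P(S_{m'}\le x)\le e^d(\beta+\lambda)-\lambda\le\beta+2(e^d-1)\beta\le(1+C'L/k)\beta$$
for an absolute constant $C'$. Thus $q_{S_{m'}}((1+C'L/k)\beta)\ge q_{S_m}(\beta)$. ∎

## Appendix B: Proof of Theorem 4.3

*The instance.* Put $T=\lceil\frac1{12}\log_2(1/\lambda)\rceil$ and $\gamma=8^{-T}$, so that $T\ge cL$. For $\ell=1,\dots,T$, let
$$v_\ell=2^{\ell-T-1}\le\tfrac12,\qquad u_\ell=\gamma/v_\ell\le4^{-T}.$$
Take $\tau=6k$ arms of each *type* $\ell$. Assign distinct numbers $a_i\in(0,0.1)$ to the arms, with larger numbers for higher types.

A pull *fails* with a probability $p$ chosen below, and otherwise pays $0$. A failed pull of arm $i$ of type $\ell$ pays $-1+\xi$. Here $\xi=-a_i$ with probability $u_\ell$, $\xi=a_i$ with probability $v_\ell$, and $\xi=0.2$ otherwise.

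*The probability of a loss.* The event $S_m\le-2$ is impossible with at most one failure, and certain with at least three. With exactly two failures, it occurs when the two values of $\xi$ have a nonpositive sum. For distinct arms of types $\ell,\ell'$, this has probability
$$b(\ell,\ell')=u_\ell u_{\ell'}+\gamma\,2^{-|\ell-\ell'|}.$$
For two pulls of the same arm, it has probability $b(\ell,\ell)+\gamma$.

Let $p_2$ and $p_3$ be the probabilities of exactly two failures and of at least three. They do not depend on $m$. Let $\bar b(m)$ be the average of $b$ over all pairs of distinct periods, and let $\chi(m)$ be the fraction of those pairs that use the same arm. Then
$$\mathbb P(S_m\le-2)=p_3+p_2\big(\bar b(m)+\gamma\chi(m)\big).\tag{9}$$

The quantity $\bar b$ depends only on the types pulled. Its minimum $b^*$ is thus attained by an allocation $m^*$ with $\chi(m^*)=0$. Every value of $b$ is at least $16^{-T}$. Averaging over independent uniformly random types gives an upper bound, so
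$$16^{-T}\le b^*\le16^{-T}+3\gamma/T\le4\gamma/T .$$
For a $k$-sparse $m'$, the Cauchy–Schwarz inequality gives
$$\chi(m')\ge\frac{\tau/k-1}{\tau-1}\ge\frac5{6k}.$$

*The choice of $p$.* At $p=3/\tau$, the number of failures is binomial with mean and median $3$, so $p_3\ge1/2\ge\lambda$. By continuity, we may choose $p\in(0,3/\tau]$ with $p_3+p_2b^*=\lambda$.

Put $z=\tau p\le3$. Since $p\le1/2$, we have $(1-p)^\tau\ge4^{-3}$. Hence $p_2\ge cz^2$, and also $p_3\le z^3/6$. From $\lambda\ge p_2b^*$ and $\lambda\le2^{-12(T-1)}$ we obtain
$$z\le C\,4^T\sqrt\lambda\le C\,16^{-T}\le C\gamma/T .$$
It follows that $\lambda\le p_2(Cz+b^*)\le Cp_2\gamma/T$.

By (9), every $k$-sparse $m'$ now satisfies
$$\mathbb P(S_{m'}\le-2)\ge\lambda+\frac{5p_2\gamma}{6k}>\Big(1+\frac{cL}k\Big)\lambda .$$
Its V@R at level $(1+cL/k)\lambda$ is therefore at least $2$. On the other hand, $S_{m^*}$ has finite support and $\mathbb P(S_{m^*}\le-2)=\lambda$. Hence $\mathrm{V@R}_\lambda(S_{m^*})<2$. ∎

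## Appendix C: Proof of Theorem 4.4

For integrable $X$, let $\pi_X(x)=\mathbb E(x-X)_+$. We use the following duality [Ogryczak and Ruszczyński, 2002]:
$$\beta\,\mathrm{AV@R}_\beta(X)=\inf_x\{\pi_X(x)-\beta x\},\qquad\pi_X(x)=\sup_{0<\beta\le1}\beta\big(x+\mathrm{AV@R}_\beta(X)\big).\tag{10}$$
It shows that the left side of (2) equals $\sup_x[\pi_{S_{m'}}(x)-\pi_{S_m}(x)]$.

We also use the following theorem of [Bronshtein, 1976]. For $0<\rho\le1$, the convex 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be divided into at most $\exp(C\rho^{-1/2})$ classes of uniform diameter at most $\rho$.

**Lemma C.1.** *For each integer $N\ge1$, the laws with mean zero and variance at most one can be divided into at most $e^{CN}$ classes, within each of which the functions $\pi$ differ uniformly by at most $N^{-2}$.*

*Proof.* The function $\pi_X$ is convex, with right derivative $\mathbb P(X\le x)$. For $x\le-1$, Chebyshev's inequality bounds this derivative by $x^{-2}$, so $\pi_X(x)\le1/|x|$.

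For each $j\ge0$ with $2^j\le N^2$, apply Bronshtein's theorem with $\rho=2^j/N^2$ to the function $u\mapsto2^j\pi_X(-2^j(1+u))$. Apply it also to $u\mapsto\pi_X(-u)$ with $\rho=N^{-2}$. The logarithm of the total number of classes is at most $CN+CN\sum_j2^{-j/2}=O(N)$. For $x\le-N^2$, we already have $0\le\pi_X(x)\le N^{-2}$.

This handles $x\le0$. For $x\ge0$, repeat the construction using $\pi_X(x)=x+\pi_{-X}(-x)$. ∎

*Proof of (a).* If $\sigma=0$, all used arms are deterministic, and we repeat the best one. Otherwise, suppose that $m$ uses $K>k$ arms, and form $P=\lfloor K/2\rfloor$ disjoint pairs. Every $Y_\omega$ has variance at most $\sigma^2$.

Sort the words $\omega$ by the class of $(Y_\omega-\mathbb EY_\omega)/\sigma$ in Lemma C.1 and by the integer $\lfloor N\,\mathrm{Var}(Y_\omega)/\sigma^2\rfloor$. With $N=\lfloor cP\rfloor$ for a sufficiently small $c$, some class contains at least $2^{P/8}$ words. Take $\omega,\omega'$ from Lemma A.1, named so that $\mathbb EY_{\omega'}\ge\mathbb EY_\omega$. Then $\pi_{Y_{\omega'}}\le\pi_{Y_\omega}+\sigma/N^2$. This inequality survives the addition of an independent variable to both rewards. The exchange $\omega\to\omega'$ therefore gives an allocation $m'$ with
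$$\pi_{S_{m'}}\le\pi_{S_m}+C\sigma/K^2,\qquad\mathrm{Var}(S_{m'})\le(1+C/K)\sigma^2,$$
and it eliminates a constant fraction of the arms.

Iterate until at most $k$ arms remain. Since $K$ decreases geometrically, the variance stays below $C\sigma^2$ and the errors sum to at most $C\sigma/k^2$. Now (10) gives (2). ∎

*Proof of (b).* Let $n=\tau=2k$ and $a_i=1+i/(n+1)$. Let $\xi_i$ equal $a_i$ or $-a_i$ with probability $1/(2a_i^2)$ each, and $0$ otherwise. It has mean zero and variance one. Arm $i$ pays $10+\xi_i$ with probability $1/\tau$, and otherwise pays $0$. Let $m$ pull every arm once. Then $0<\sigma^2\le101$.

Let $m'$ be $k$-sparse. Two nonzero rewards already total at least $16$. Hence, for $|y|\le2$,
$$\pi_{S_{m'}}(10+y)-\pi_{S_m}(10+y)=p_1f(y),\qquad f(y)=\frac1\tau\sum_i(m'_i-1)\,\pi_{\xi_i}(y),$$
where $p_1=(1-1/\tau)^{\tau-1}\ge1/e$. For every $i$, we have $\int_{-2}^2\pi_{\xi_i}=\frac12\mathbb E(2-\xi_i)^2=\frac52$. Therefore $\int_{-2}^2f=0$.

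At least $k$ arms are unused by $m'$. For such an arm $i$, consider the interval with center $a_i$ and radius $\rho=1/(2n+2)$. On it, $f$ is an affine function minus $(y-a_i)_+/(2a_i^2\tau)$. By scaling, the $L^1[-\rho,\rho]$-distance from $y_+$ to the affine functions is a positive constant times $\rho^2$. So the integral of $|f|$ over this interval is at least $c/k^3$.

These intervals lie in $[-2,2]$ and have disjoint interiors. Thus $\int_{-2}^2|f|\ge c/k^2$. Since $f$ has integral zero, its maximum on $[-2,2]$ is at least $c/k^2$. The claim follows from (10) and $\sigma^2\le101$. ∎

## Appendix D: Proof of Theorem 5.1

Put $\lambda_j=(1+j\varepsilon/3)\lambda$ for $j=1,2,3$. Write $q_m$ and $\widehat q_m$ for the true and empirical quantile functions of $S_m$. For a fixed $m$, the $B$ samples are independent. Moreover,
$$\mathbb P(S_m<q_m(\lambda_1))\le\lambda_1,\qquad\mathbb P(S_m\le q_m(\lambda_3))\ge\lambda_3 .$$
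Chernoff bounds for these two events show that
$$q_m(\lambda_1)\le\widehat q_m(\lambda_2)\le q_m(\lambda_3)$$
except with probability at most $2e^{-c\varepsilon^2\lambda B}$. By a union bound, this holds for all $k$-sparse allocations with probability at least $1-\delta$.

If $C_1$ is large enough, Corollary 4.2 provides a $k$-sparse $m'$ with $q_{m'}(\lambda_1)\ge\max_mq_m(\lambda)$. On the event above,
$$q_{\widehat m}(\lambda_3)\ge\widehat q_{\widehat m}(\lambda_2)\ge\widehat q_{m'}(\lambda_2)\ge q_{m'}(\lambda_1)\ge\max_mq_m(\lambda).\qquad∎$$
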